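# Turn, Aim, Hit: A Short Proof that Transverse Brownian Motion Visits the Whole Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transverse Brownian motion, due to Jones, Congedo and Le Maître, perturbs stochastic multi-gradient descent by Gaussian noise confined to a moving hyperplane. Their main theorem asserts that the iterates enter any neighborhood of any Pareto optimal point with positive probability. We give a short proof for the iteration analyzed in their argument, with a stronger conclusion: almost surely, every point of design space is a limit point of the iterates. The proof works directly with limit points and needs no return times, stopped supermartingales or estimates of hitting probabilities.

We assume dimension at least two and a step size bound of the usual form. Counterexamples show that the original statement is false if either condition is omitted. For the debiased variant of the drift we obtain a partial result.

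## 1 Notation

| Symbol | Description |
|---|---|
| $F$, $G$ | Random objectives $f_i(x,W)$, $i=1,\dots,k$, on $\mathbb R^d$, and their expectations |
| $V$, $V_t$ | Stochastic multi-gradient field $\nabla_x^{\mathcal C}\{F\}$, and its independent copies |
| $\mathcal V$ | Support of the law of $V$ |
| $\Phi_F$, $\Phi_G$ | Potentials of $\mathbb E V$ and of the multi-gradient of $G$ |
| $\Pi_t$, $n_t$ | Moving average of the multi-gradients, and its direction |
| $n^\perp$ | Linear hyperplane orthogonal to $n$ |
| $e_1$ | First coordinate vector |

## 2 Introduction

An algorithm meant to identify a Pareto set has to visit all of it. Multi-gradient descent [4, 5] and its stochastic version [9] are designed to converge to a single point. Jones, Congedo and Le Maître [6] therefore add persistent Gaussian noise, projected orthogonally to a moving average of the multi-gradients. Their main result [6, Theorem 6] is that, for each Pareto optimal $y^*$ and each $r>0$,

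$$\mathbb P(\|x_t-y^*\|\le r)>0\quad\text{for some }t<\infty. \tag{1}$$

Their argument also aims to show that the hitting time of this ball is almost surely finite.

That argument follows Meyn and Tweedie [10], Mattingly, Stuart and Higham [8], and most closely Chen, Du and Tong [3], who treat Langevin dynamics with full-rank noise. It bounds the return times to a sublevel set through a stopped supermartingale, bounds the chance of success after each return, and combines the two. A later preprint [7] announces a result of the same kind. We have seen only its abstract and make no comparison with its proof.

With full-rank noise, (1) would be immediate, since $x_1$ would have a positive density. The difficulty is that each step can only reach a hyperplane. The argument of [6] leaves this untreated, because the projection is dropped between its equations (86) and (87). We thus have two tasks:

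1. To identify the conditions that the statement omits (Section 4).
2. To prove it by a simpler route that keeps the projection (Section 5).

Our route is to show that the limit points of the process are closed under every move the noise could make. Three deterministic moves then finish the proof. The first turns the hyperplane, the second makes it pass through the target, and the third lands on the target.

Treating noise as a control is classical [10, Chapter 7], [2], and describing the limit set of a random orbit through its possible moves is familiar from the chaos game [1]. Our moment estimate is the standard one, also used in [3, 6]. To our knowledge, the three-move construction and the counterexamples are new.

**Scope.** We treat continuously differentiable sample objectives and the drift $\nabla_x^{\mathcal C}\{F\}$. This is the drift on which [6] places its assumptions and which appears in its proof, see [6, (85)]. The algorithm displayed in [6, (44)] uses debiased weights instead, which can be discontinuous in $x$. Appendix A proves the full conclusion for those weights on the test problem of [6], and an approximate one when the correction is bounded. We do not prove (1) for debiased weights in general.

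## 3 Background: The Iteration and Its Assumptions

### 3.1 The Iteration

Let $f_i(x,w)$ be $C^1$ in $x$ and measurable in $w$. Let $V(x)$ be the point of least norm in the convex hull of $\nabla f_1(x,W),\dots,\nabla f_k(x,W)$. This field is continuous in $x$ [5]: limits of minimizing weights are minimizing, and the point of least norm is unique.

We regard $V$ as a random element of $C(\mathbb R^d,\mathbb R^d)$ with the topology of locally uniform convergence. This space is separable and metrizable. Hence $V$ lies almost surely in the support $\mathcal V$ of its law, and every nonempty relatively open subset of $\mathcal V$ has positive probability.

Take copies $W_t$ of $W$ and vectors $Z_t\sim\mathcal N(0,I_d)$, all independent, and let $V_t$ be the field given by $W_t$. From arbitrary fixed $x_0$ and $\Pi_0$, set

$$p_t=x_t-\varepsilon_tV_t(x_t),\qquad x_{t+1}=p_t+\sigma_t(I-n_tn_t^\top)Z_t,\qquad \Pi_{t+1}=(1-\gamma_t)\Pi_t+\gamma_tV_t(x_t). \tag{2}$$

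As in [6, (47)–(51)],

$$n_t=\Pi_t/\|\Pi_t\|,\qquad \sigma_t=\sqrt{2\varepsilon_t/\beta}\,\exp(-\|\Pi_t\|),\qquad \varepsilon_t\downarrow\varepsilon_\infty>0,\qquad 1>\gamma_t\downarrow\gamma_\infty>0,$$

with $\beta>0$. When $\Pi_t=0$ we put $n_t=e_1$. The proof of Theorem 1 is unchanged if the projection is omitted at such times, or if the factor $\exp(-\|\Pi_t\|)$ is omitted throughout, as in [6, Section 7].

### 3.2 The Assumptions

We take the following from [6].

**Assumption 3.1.** There are $C^1$ functions with $\nabla\Phi_F=\mathbb EV$ and $\nabla\Phi_G=\nabla_x^{\mathcal C}\{G\}$, and $\nabla\Phi_G$ is $L$-Lipschitz.

**Assumption 3.2.** For some $M_0\ge0$ and $M>0$, $\ \mathbb E\|V(x)\|^2\le M_0+M\|\nabla\Phi_G(x)\|^2$.

**Assumption 3.3.** For some $a>0$ and $b$, $\ \|\nabla\Phi_G(x)\|^2\ge a\Phi_G(x)-b$ and $\|x\|^2\le a\Phi_G(x)+b$.

**Assumption 3.4.** For some $c\le1$ and $b'$, $\ |\langle\nabla\Phi_G,\nabla\Phi_F-\nabla\Phi_G\rangle|\le c\|\nabla\Phi_G\|^2+b'$.

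The potentials are used throughout [6]. We list their existence as an assumption because a vector field need not be a gradient. Assumption 3.2 is the noise bound in the form applied in [6, (68)]. The last two are Assumptions 7.1 and 7.2 of [6].

By Assumption 3.3, $\Phi_G$ attains its minimum. After enlarging $b$ we may take that minimum to be $0$. Then

$$\|x\|^2-2b\ \le\ \|\nabla\Phi_G(x)\|^2\ \le\ 2L\,\Phi_G(x). \tag{3}$$

The upper bound holds because a gradient step of size $1/L$ lowers $\Phi_G$ by at least $\|\nabla\Phi_G\|^2/(2L)$.

## 4 How the Projection Affects Reachability: Two Missing Conditions

We will prove the theorem when

$$d\ge2\qquad\text{and}\qquad 3LM\varepsilon_\infty\le1-c. \tag{4}$$

The second condition forces $c<1$. A restriction of this form is implicit in [6, (70)], where the descent coefficient has to be positive. We do not claim that the constant $3$ is optimal.

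### 4.1 Three Counterexamples

Each example satisfies Assumptions 3.1–3.4 and violates (1) with $r=1/2$. In the last two, $W=\pm1$ with equal probability, $\Phi_G=\|x\|^2/2$, and the only Pareto optimal point is $0$.

**Dimension one.** Take $f_1=x^2$ and $f_2=(x-2)^2$, so that $\Phi_F=\Phi_G=\operatorname{dist}(x,[0,2])^2$. Start from $x_0=\Pi_0=-1$ with any steps $\varepsilon_t\le1/2$. The projected noise vanishes, so $x_{t+1}=(1-2\varepsilon_t)x_t\le0$. The Pareto optimal point $1$ is never approached.

**The case $c=1$.** Take $f_{1,2}=(1\pm W)\|x\|^2/2$. One sample gradient always vanishes, so $V\equiv0$. From $x_0=\Pi_0=e_1$ we get $n_t=e_1$ and $\langle x_t,e_1\rangle=1$ for all $t$, whatever the steps.

**Large steps.** For $d\ge2$, take $f_1=f_2=\|x\|^2/2+20W\langle x,e_1\rangle\|x\|$, for which $L=1$, $c=0$ and $M=1601$. Let $\varepsilon_t=1$, $\gamma_t=1/2$ and $x_0=\Pi_0=e_1$. Write $u^\circ$ for the component of $u$ orthogonal to $e_1$. Then $V(x)=x+20Wu(x)$, where $u(x)=\|x\|e_1+\langle x,e_1\rangle x/\|x\|$ satisfies

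$$\langle u,e_1\rangle\ge\|x\|,\qquad \|u^\circ\|\le\|x\|/2,\qquad \|u\|\le2\|x\|.$$

Suppose that $\|\Pi_t^\circ\|\le|\langle\Pi_t,e_1\rangle|$ and $0<\|\Pi_t\|\le4\|x_t\|$, as is true at $t=0$. Then

$$\|x_{t+1}\|\ge|\langle n_t,p_t\rangle|=20|\langle n_t,u(x_t)\rangle|\ge10|\langle n_t,e_1\rangle|\,\|x_t\|\ge7\|x_t\|.$$

The vector $2\Pi_{t+1}=\Pi_t+x_t+20W_tu(x_t)$ has first coordinate of modulus at least $15\|x_t\|$, orthogonal part of norm at most $15\|x_t\|$, and norm at most $45\|x_t\|$. So the supposition holds at $t+1$, and $\|x_t\|\ge7^t$ for all $t$.

### 4.2 The Quadratic Gaussian Example

In the test problem of [6, Section 6], $\Phi_G$ is the squared distance to a segment, $V(x)=\nabla\Phi_G(x+W)$, and $\Phi_F(x)=\mathbb E\Phi_G(x+W)$. Since $\|V-\nabla\Phi_G\|\le2\|W\|$, the assumptions hold with $L=2$, any $M>1$ and any $c\in(0,1)$. Thus (4) allows every $\varepsilon_\infty<1/6$, including the value $0.15$ of the main experiments there.

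## 5 Every Point Is a Limit Point of Transverse Brownian Motion

**Theorem 1.** *Under Assumptions 3.1–3.4 and condition (4), almost surely every $y\in\mathbb R^d$ is a limit point of $(x_t)$. In particular, each ball around a Pareto optimal point is almost surely visited infinitely often, and (1) holds.*

We observe the process just before the noise is added, through the state

$$S_t=(p_t,\Pi_t,n_t,\Pi_{t+1},n_{t+1}).$$

This state is measurable with respect to $\mathcal F_t=\sigma(W_0,\dots,W_t,Z_0,\dots,Z_{t-1})$. In particular, the next normal $n_{t+1}$ is already fixed when $Z_t$ is drawn. Aiming at a target will therefore be a single scalar equation.

We first show that limit points exist.

**Lemma 2.** *Almost surely, $(S_t)$ has a limit point.*

*Proof.* Use the $L$-smoothness of $\Phi_G$, Assumptions 3.2 and 3.4, and the fact that $Z_t$ is centered and independent of $\mathcal F_t$. For a constant $C$,

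$$\mathbb E\Phi_G(x_{t+1})\le\mathbb E\Phi_G(x_t)-\varepsilon_t\Big(1-c-\frac{LM\varepsilon_t}2\Big)\mathbb E\|\nabla\Phi_G(x_t)\|^2+C. \tag{5}$$

All terms are finite, by (3) and induction. For large $t$ the bracket is at least $(1-c)/2$. Assumption 3.3 then gives $\mathbb E\Phi_G(x_{t+1})\le(1-\delta)\mathbb E\Phi_G(x_t)+C'$ for some fixed $\delta\in(0,1)$.

Hence $\mathbb E\Phi_G(x_t)$ is bounded, and so are $\mathbb E\|x_t\|$ and $\mathbb E\|V_t(x_t)\|$. Each $\Pi_t$ is a deterministic convex combination of $\Pi_0$ and earlier vectors $V_j(x_j)$, so $\mathbb E\|S_t\|$ is bounded too. By Fatou's lemma, $\liminf\|S_t\|<\infty$ almost surely. □

The next lemma lets us choose the noise. It uses Lévy's conditional Borel–Cantelli lemma [11, Section 12.15]: if $E_t\in\mathcal F_{t+1}$, then almost surely on the event $\{\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty\}$, infinitely many $E_t$ occur.

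**Lemma 3.** *Almost surely, the following hold for every limit point $(p,\Pi,n,\Pi',n')$ of $(S_t)$, every $x\in p+n^\perp$ and every $U\in\mathcal V$.*

*a) The point $x$ is a limit point of $(x_t)$.*

*b) The sequence $(S_t)$ has a limit point $(x-\varepsilon_\infty U(x),\Pi',n',\Pi'',n'')$, where*

$$\Pi''=(1-\gamma_\infty)\Pi'+\gamma_\infty U(x)=\|\Pi''\|\,n''.$$

*Proof.* The pair $\xi_t=(Z_t,V_{t+1})$ is independent of $\mathcal F_t$. Let $A$ and $B$ be nonempty members of countable bases of the state space and of $\mathbb R^d\times\mathcal V$. Then

$$\mathbb P(S_t\in A,\ \xi_t\in B\mid\mathcal F_t)=\mathbb 1_A(S_t)\,\mathbb P(\xi_0\in B),\qquad \mathbb P(\xi_0\in B)>0.$$

By Lévy's lemma, almost surely for all such $A$ and $B$, if $S_t\in A$ infinitely often then $(S_t,\xi_t)\in A\times B$ infinitely often. So any limit point of $(S_t)$, paired with any $(z,U)\in\mathbb R^d\times\mathcal V$, is a limit point of $(S_t,\xi_t)$.

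Choose $z=(x-p)/\sigma$, where $\sigma=\sqrt{2\varepsilon_\infty/\beta}\exp(-\|\Pi\|)>0$. Since $z\perp n$, along the resulting subsequence $x_{t+1}\to x$, and hence $V_{t+1}(x_{t+1})\to U(x)$. This gives a). Along a further subsequence $n_{t+2}$ converges, and (2) gives b). □

We also need to know that $\Phi_F$ grows.

**Lemma 4.** *If $0<\lambda<1-c$, then $\Phi_F-\lambda\Phi_G$ is bounded below.*

*Proof.* Along the flow $\dot x=-\nabla\Phi_G(x)$, this function has derivative at most $b'-(1-c-\lambda)\|\nabla\Phi_G\|^2$. By (3), outside a large closed ball that derivative is negative and $\Phi_G$ decreases at rate at least $1$. As $\Phi_G\ge0$, every flow line reaches the ball. So $\Phi_F-\lambda\Phi_G$ is everywhere at least its minimum on the ball. □

*Proof of Theorem 1.* Fix an outcome for which Lemmas 2 and 3 hold, and a target $y\in\mathbb R^d$. The rest is deterministic, and $\mathbb E$ now denotes integration over the law of $V$ alone. Write $\varepsilon=\varepsilon_\infty$ and $\gamma=\gamma_\infty$.

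Call $(p,v)$ *admissible* if $v$ is a unit vector orthogonal to $n$ for some limit point $(p,\Pi,n,\Pi',n')$. Such pairs exist because $d\ge2$. Put

$$q=\sup_{(p,v)\text{ admissible}}\ \limsup_{s\to+\infty}\frac{\Phi_G(p+sv)}{s^2}\ \in\ \Big[\frac1a,\frac L2\Big].$$

Since $2\sqrt2\,LM\varepsilon<1-c$, we can choose positive $K,m,\kappa$ with

$$K^2>2LMq,\qquad m<2(1-c)q,\qquad \sqrt2\,\varepsilon K<\kappa<\frac m{2K}.$$

By Assumption 3.2 and (3), *every* admissible pair satisfies

$$\mathbb E\|V(p+sv)\|^2\le K^2s^2\quad\text{for all large }|s|. \tag{6}$$

Moreover, *some* admissible pair satisfies

$$\mathbb E\langle V(p+sv),v\rangle\ge ms\quad\text{for arbitrarily large }s. \tag{7}$$

Otherwise, integration would give $\Phi_F(p+sv)\le ms^2/2+O(1)$ for each pair. Lemma 4 would then give $(1-c)q\le m/2$, contrary to the choice of $m$.

**Turn.** We claim that there are a limit point $(p,\Pi,n,\Pi',n')$ and a unit vector $v$ with

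$$v\perp n,\qquad\langle v,n'\rangle>\kappa. \tag{8}$$

Start from a pair satisfying (7) and its limit point. With $x=p+sv$ and $\Pi''=(1-\gamma)\Pi'+\gamma V(x)$, a suitable large $s$ gives

$$\mathbb E\big[\langle\Pi'',v\rangle-2\kappa\|\Pi''\|\big]\ge\gamma(m-2\kappa K)s-(1+2\kappa)\|\Pi'\|>0. \tag{9}$$

Some $U\in\mathcal V$ makes the integrand positive. Lemma 3b then yields a limit point with normals $n',n''$ such that $\langle n'',v\rangle>2\kappa$. If $u$ is the component of $n''$ orthogonal to $n'$, then

$$2\kappa<|\langle n',v\rangle|+\|u\|.$$

If the first term exceeds $\kappa$, the old limit point satisfies (8) with $v$ or $-v$. Otherwise $\|u\|>\kappa$, and the new one satisfies (8) with $u/\|u\|$.

**Aim.** Take a limit point and a vector as in (8), and let $R$ be large. By (6), the mean of $\|V(p+Rv)\|^2+\|V(p-Rv)\|^2$ is at most $2K^2R^2$. So a single $U\in\mathcal V$ satisfies $\|U(p\pm Rv)\|\le\sqrt2KR$ for both signs. The continuous function

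$$h(s)=\langle n',\ p+sv-\varepsilon U(p+sv)-y\rangle$$

therefore satisfies

$$\pm h(\pm R)\ge(\kappa-\sqrt2\,\varepsilon K)R-\|p-y\|>0.$$

By the intermediate value theorem it has a zero $s$. Lemma 3b with $x=p+sv$ gives a limit point $(\hat p,\Pi',n',\dots)$ with $y\in\hat p+(n')^\perp$.

**Hit.** By Lemma 3a applied to this limit point, $y$ is a limit point of $(x_t)$.

Finally, the countably many events $\{\|x_t-y^*\|\le r\}$ have a union of probability one. One of them has positive probability, which is (1). □

## 6 Conclusion

One moment estimate and one application of the Borel–Cantelli lemma reduce the theorem of [6] to a deterministic question about hyperplanes, and the intermediate value theorem answers it. The argument keeps the projected noise and reaches all targets on a single event of probability one. It never uses the Pareto optimality of the target, so the theorem expresses coverage and says nothing about concentration near the Pareto set. The exact statement for general debiased weights is left open.

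## A Appendix: Debiased Weights

In [6, (42)–(46)] the weights minimize $\|\sum_i\alpha_i\nabla f_i\|^2-\alpha^\top\Sigma_t\alpha$ over the simplex. Here $\Sigma_t$ accumulates the matrices $(J-\mu)(J-\mu)^\top$, where $J$ is the sample Jacobian and $\mu$ its moving average.

Write the resulting drift as $V_t(x_t)+\zeta_t$, and let $\tilde\alpha$ and $\alpha$ be the debiased and ordinary weights. Since $V_t(x_t)$ is the point of least norm in a convex set containing $V_t(x_t)+\zeta_t$,

$$\|\zeta_t\|^2\le\|V_t(x_t)+\zeta_t\|^2-\|V_t(x_t)\|^2\le\tilde\alpha^\top\Sigma_t\tilde\alpha-\alpha^\top\Sigma_t\alpha. \tag{10}$$

Suppose the differences $\nabla f_i-\nabla f_j$ are constant, $\Sigma_0=0$, and $\mu_0$ is a sample Jacobian. Then all rows of $J-\mu$ agree at every step. So $\Sigma_t$ is a multiple of the all-ones matrix, and (10) gives $\zeta_t=0$. With this initialization, Theorem 1 applies exactly to the debiased algorithm on the test problem of [6]. The first and third counterexamples of Section 4.1 apply to it as well.

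In general $\|\zeta_t\|\le\max_{i,j}\|\nabla f_i-\nabla f_j\|$. The next result therefore covers all problems with bounded gradient differences.

**Proposition 5.** *Under the hypotheses of Theorem 1, replace $V_t(x_t)$ in (2) by $V_t(x_t)+\zeta_t$, where $\zeta_t$ is $\mathcal F_t$-measurable and $\|\zeta_t\|\le\eta$ for a constant $\eta$. Then, almost surely,*

$$\liminf_{t\to\infty}\|x_t-y\|\le\varepsilon_\infty\eta\quad\text{for every }y\in\mathbb R^d.$$

*This radius is optimal over such perturbations.*

*Proof.* By Young's inequality, (5) holds with the bracket $\frac23(1-c)-LM\varepsilon_t$, whose limit is positive. So Lemma 2 persists. After extracting a limit of $\zeta_{t+1}$, Lemma 3 holds with $U(x)$ replaced by $U(x)+\zeta$ for some $\|\zeta\|\le\eta$.

In the turning step, take $s$ so large that the lower bound in (9) exceeds $(1+2\kappa)\eta$. Then (8) follows whatever $\zeta$ is. The aiming step gives a hyperplane within $\varepsilon_\infty\eta$ of $y$, and Lemma 3a applies to its nearest point.

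For optimality, fix $y$ and put $h_t=\langle n_t,x_t-\varepsilon_tV_t(x_t)-y\rangle$. Choose $\zeta_t=-\eta\operatorname{sgn}(h_t)\,n_t$, with $\operatorname{sgn}0=1$. Then $|\langle n_t,x_{t+1}-y\rangle|=|h_t|+\varepsilon_t\eta\ge\varepsilon_\infty\eta$ for every $t$. □

A bounded perturbation preserves the moment and bias inequalities of Assumptions 3.2 and 3.4, with arbitrarily small changes to $M$ and $c$. Those inequalities alone therefore cannot yield (1) for general debiased weights. A proof would have to use the specific rule that selects them.
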